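# Minimax Risk of One-Pass Thresholding on Solid Orthosymmetric Sets

Claude

*Autonomous unpublished manuscript*

A sequence $\theta$ is observed in independent Gaussian noise with known levels $\sigma_i$, and loss is squared error. It is known that $\theta$ lies in a solid orthosymmetric set, that is, a union of centered hyperrectangles. We ask what is lost if each coordinate must be estimated before the later ones are observed.

If the $\sigma_i$ are nondecreasing, only an absolute constant factor is lost, and it suffices to soft threshold each observation at a level computed from the earlier ones. In fact every estimate is matched by such a rule, within this factor, in maximum risk over all hyperrectangles at once. This gives a formula for the order of the minimax risk which extends the hardest rectangle formula to all solid sets.

For noise levels in arbitrary order, the worst possible loss is of exact order $D$, the length of the longest subsequence along which the noise falls by at least half at each step. For equal noise levels, the factor tends to 1 whenever the hardest rectangular subproblem is negligible beside the full problem.

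**Key Words and Phrases:** Hardest rectangular subproblems, soft thresholding, filtering and smoothing, unequal variances, inverse problems, mutual information.

## 1. Introduction

Donoho, Liu and MacGibbon (1988), DLM below, showed that linear estimates are within a factor 1.25 of minimax on compact, orthosymmetric, quadratically convex sets. Their estimates treat each coordinate separately. So does the threshold rule which they apply to $l_p$-bodies with $p<2$, at the price of a squared logarithm. On general orthosymmetric sets, even convex ones, separate treatment can lose an unbounded factor (Section 8). Which of the other observations does a coordinate need, and what must it do with them?

We show that it needs only observations no noisier than its own, and needs them only to set a threshold. Suppose the noise levels are known and nondecreasing, as they are in white noise and in the singular value form of an ill-posed inverse problem. Read the data once, and soft threshold each observation at a level determined by those already read. For squared error, rules of this kind are within an absolute constant of minimax on *every* solid orthosymmetric set (Theorem 5). No convexity is assumed, and there is no logarithm. If some estimate adapts to a collection of solid sets, a one-pass rule does too.

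This also corrects the hardest rectangle heuristic. DLM measure a rectangle by $\sum\min(\theta_i^2,\sigma_i^2)$. For nondecreasing noise, the order of the minimax risk on a solid set is found by making $\theta$ random and inflating each $\sigma_i^2$ by a logarithm. The logarithm measures how unexpected a large $i$-th coordinate is, given the earlier data (Theorem 6).

The order of the observations matters. If the noise level can halve repeatedly along a subsequence of length $D$, and along no longer one, the loss is at most a constant times $D$. On certain polytopes every estimate which does not look ahead loses $D/10$ (Theorem 7). In the other direction, with equal noise levels, one-pass rules are asymptotically minimax with constant 1 whenever the hardest rectangle is negligible (Theorem 8). Section 10 gives the analog for $l_1$-loss and equal noise.

The closest earlier results are of three kinds.

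- For equal noise, fixed thresholds come within a factor of order $\log n$ of the hardest rectangle in any solid subset of $\mathbf R^n$ (Donoho and Johnstone, 1994a). Jia and Polyanskiy (2025) use a bound of this kind for general orthosymmetric convex sets.
- The logarithm has been removed for particular shapes. See Donoho and Johnstone (1994b, 1998) and Birgé and Massart (2001). For unequal noise see Donoho (1995) and Cavalier and Reiß (2013).
- For equal noise, Neykov (2023), building on Le Cam and Birgé, attains the order of the minimax risk on any convex set. His estimate searches nested packings using all the data. The argument relies on loss and likelihood being governed by the same metric, which is not so for unequal noise.

Thresholds chosen from neighboring coefficients are familiar in image denoising (Chang, Yu and Vetterli, 2000). Cai (2008) showed that some pooling across coordinates is necessary for adaptation. We know of no earlier result showing that pooling through a threshold is sufficient on all solid sets.

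Our starting point is the relation between filtering and smoothing errors found by Guo, Shamai and Verdú (2005). Used directly, it loses the logarithm of the signal energy. We remove that logarithm by applying the relation to the part of the signal which a threshold rule leaves behind. By solidity, that part still belongs to the parameter set. We also borrow sample splitting by added noise (Nemirovski, 2000) and exponential weighting (Vovk, 1990). The passage from a small divergence to a large Bayes risk follows Niles-Weed and Zadik (2020). Overlap conditions related to the one in Section 9 are used for minimax bounds by Lee, Pernice, Rajaraman and Zadik (2025).

The final thresholds come from a minimax theorem, and we make no claim about computing them. We have not tried to make the absolute constants small.

## 2. The Problem

We observe

$$y_i=\theta_i+\sigma_i z_i,\qquad i=1,2,\dots, \tag{2.1}$$

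where the $z_i$ are independent $N(0,1)$, the $\sigma_i>0$ are known, and $\theta\in l_2$. Finite sequences are allowed. Write $x_i=y_i/\sigma_i$ and $\mu_i=\theta_i/\sigma_i$. The risk of an estimate $\delta$ is $R(\delta,\theta)=E\|\delta-\theta\|^2$. The letter $C$ denotes an absolute constant, not always the same one.

Let $\Theta(\tau)=\{\theta:|\theta_i|\le|\tau_i|\text{ for all }i\}$. A set $\Theta$ is *solid* if $\Theta(\theta)\subset\Theta$ for each $\theta\in\Theta$. Closed convex orthosymmetric sets are solid. So are $l_p$-bodies for every $p>0$, and arbitrary unions of coordinate subspaces. Let $R_N^*(\Theta)$ be the minimax risk among all estimates. Put

$$r_\delta(\theta)=\sup_{\theta'\in\Theta(\theta)}R(\delta,\theta'),\qquad h(\theta)=\sum_i\min(\theta_i^2,\sigma_i^2),\qquad H=\sup_\Theta h .$$

The minimax risk of a hyperrectangle is the sum of the minimax risks of its sides, and the $i$-th of these is at least $\min(\theta_i^2,\sigma_i^2)/3$ (DLM, Proposition 3 and Theorem 2). Hence

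$$h(\theta)\le 3\,r_\delta(\theta). \tag{2.2}$$

An estimate is *causal* if $\delta_i$ depends only on $y_1,\dots,y_i$. A *one-pass rule* is a causal estimate of the form

$$\hat\theta_i=\operatorname{sgn}(y_i)\,(|y_i|-\sigma_i\lambda_i)_+,\qquad \lambda_i=\lambda_i(y_1,\dots,y_{i-1})\in[0,\infty]. \tag{2.3}$$

Let $R_1^*(\Theta)$ be the minimax risk among one-pass rules.

Let $D$ be the largest $d$ for which there are indices $i_1<\dots<i_d$ with $\sigma_{i_{j+1}}\le\sigma_{i_j}/2$ for all $j<d$. Nondecreasing noise has $D=1$.

Without solidity, causal estimates can be very poor. Take unit noise and the line spanned by $(2,4,\dots,2^n)$. Its minimax risk is 1. Diffuse Gaussian priors on the line show that every causal estimate has maximum risk at least $\sum_i 4^i/(4+\dots+4^i)\ge 3n/4$.

## 3. A Single Coordinate

We describe a threshold $\lambda$ by the number $p=e^{-\lambda^2/2}\in[0,1]$, and put

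$$\varphi(\mu,p)=\min(\mu^2,\lambda^2)+p. \tag{3.1}$$

The risk of soft thresholding one $N(\mu,1)$ observation is at most $\min(p+\mu^2,\,1+\lambda^2)$ (Donoho and Johnstone, 1994a). It is therefore at most $\varphi(\mu,p)+\min(\mu^2,1)$.

From now on a *rule* is a sequence $p=(p_i)$ of measurable functions $p_i(x_1,\dots,x_{i-1})$ with values in $[0,1]$. Its *cost* is

$$J(p,\theta)=\sum_i\sigma_i^2\,E_\theta\,\varphi(\mu_i,p_i).$$

Conditioning on the past shows that the corresponding estimate (2.3) satisfies

$$R(\hat\theta,\theta)\le J(p,\theta)+h(\theta). \tag{3.2}$$

We need two scalar facts. In both, $z$ is $N(0,1)$.

**Lemma 1.** *If $f$ is even and $0\le f\le B$, then $Ef(\mu+z)\le Ef(z)+B\min(\mu^2,1)$.*

**Proof.** The function $\mu\mapsto Ef(\mu+z)$ is even and takes values in $[0,B]$. Its second derivative is $E[f(\mu+z)(z^2-1)]$, which is at most $2B$. □

**Lemma 2.** *Let $\nu$ be a bounded random variable independent of $z$, and let $p=E\min(\nu^2,1)$. Then, with $I$ denoting mutual information,*

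$$E\varphi(\nu,p)\le 8\,I(\nu;\nu+z)+11p .$$

**Proof.** We may assume $p>0$. Let $Q$ be the law of $\nu+z$, and let $f(x)=\min(x^2,\lambda^2)/4$. Then $e^f\le p^{-1/2}$, so Lemma 1 gives

$$\int e^f\,dQ\le\sqrt2+p^{1/2}\le e .$$

Let $K(t)$ be the Kullback–Leibler divergence of $N(t,1)$ from $Q$. The variational inequality for this divergence gives $Ef(t+z)\le K(t)+1$. Since $\min(|t|,\lambda)\le\min(|t+z|,\lambda)+|z|$,

$$\min(t^2,\lambda^2)\le 8Ef(t+z)+2\le 8K(t)+10 .$$

Use this bound when $|t|\ge1$, and the bound $t^2$ otherwise. Then average over $t=\nu$, noting that $EK(\nu)=I(\nu;\nu+z)$. □

## 4. Reduction to a Prior

Let $J_n$ be the sum of the first $n$ terms of $J$.

**Lemma 3.** *Let $g:l_2\to[0,\infty]$. Suppose that for every $n$ and every finitely supported prior $\pi$ on $\{g<\infty\}$,*

$$\inf_p E_\pi J_n(p,\theta)\le E_\pi\, g(\theta).$$

*Then there is one rule $p$ with $J(p,\theta)\le g(\theta)+h(\theta)$ for all $\theta$.*

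We prove this in the Appendix.

In Sections 5, 6, 9 and 10 we fix an estimate $\delta$, an integer $n$, and a finitely supported prior with $\bar r=E\,r_\delta(\theta)<\infty$. Put $\bar h=E\,h(\theta)$. Vectors are cut off after $n$ coordinates. This leaves $J_n$ unchanged and does not increase $r_\delta$ or $h$.

A random vector $\nu$, defined jointly with $\mu$, is *subordinate* if $|\nu_i|\le|\mu_i|$ for all $i$. Let $z'$ be standard Gaussian noise independent of $(\mu,\nu)$, and write $X^s=\sqrt s\,\nu+z'$. For every set $T$ of coordinates and $0<s\le1$,

$$\sum_{i\in T}\sigma_i^2\,E\operatorname{Var}(\nu_i\mid X^s_T)\le\bar r/s. \tag{4.1}$$

To see this, give $\delta$ the observations $\sigma_iX_i^s$ for $i\in T$ and independent pure noise elsewhere. The mean of these data lies in $\Theta(\theta)$. So the estimates $\delta_i/(\sigma_i\sqrt s)$ of the $\nu_i$, $i\in T$, have weighted Bayes risk at most $\bar r/s$.

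## 5. Filtering and Smoothing

We use the following identity of Guo, Shamai and Verdú (2005). For a bounded random vector $\nu$ independent of $z'$,

$$I(\nu;X^1)=\frac12\int_0^1\sum_iE\operatorname{Var}(\nu_i\mid X^s)\,ds. \tag{5.1}$$

The integrand is nonincreasing in $s$. Applied to conditional laws, the identity also holds given any variable $U$ such that $z'$ is independent of $(\nu,U)$.

Those authors bound the filtering error by this average of smoothing errors. The next proof shows that such a bound survives weighting, provided the weights do not decrease.

**Proposition 4.** *Let $\nu$ be subordinate and $0<\beta<1$. The rule $q_i=E[\min(\nu_i^2,1)\mid X^1_{<i}]$ satisfies*

$$\sum_i\sigma_i^2E\varphi(\nu_i,q_i)\le16\beta\sum_i\sigma_i^2E\nu_i^2+16D\,\bar r\log(1/\beta)+11\bar h. \tag{5.2}$$

**Proof.** Put $I_i=I(\nu_i;X_i^1\mid X^1_{<i})$. By Lemma 2, applied given $X^1_{<i}$, the left side of (5.2) is at most $8\sum\sigma_i^2I_i+11\bar h$.

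Classify each index by the length of the longest halving subsequence which ends there. There are at most $D$ classes. If $i<j$ are in the same class, then $\sigma_j>\sigma_i/2$.

Fix a class $T$. The quantity $I_i$ is the conditional differential entropy of $X_i^1$ given the past, minus the entropy of $z_i'$. It can only increase if we condition on the past within $T$ alone. Call the increased quantity $I_i^T$.

Relabel $T$ as $1,\dots,m$, and ignore the other coordinates. Let $v_0=0$ and $v_i=\max_{j\le i}\sigma_j^2$, so that $\sigma_i^2\le v_i\le4\sigma_i^2$. The chain rule and (5.1) give, for each $l$,

$$\begin{aligned}
\sum_{i\ge l}I_i^T&=I(\nu_{\ge l};X^1_{\ge l}\mid X^1_{<l})
=\frac12\int_0^1\sum_{i\ge l}E\operatorname{Var}(\nu_i\mid X^1_{<l},X^s_{\ge l})\,ds\\
&\le\frac12\int_0^1\sum_{i\ge l}E\operatorname{Var}(\nu_i\mid X^s_T)\,ds .
\end{aligned}$$

The inequality holds because $X^s_{<l}$ can be simulated from $X^1_{<l}$ by rescaling and adding independent noise. Multiply by $v_l-v_{l-1}\ge0$ and sum over $l$:

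$$\sum_{i\in T}\sigma_i^2I_i\le\sum_{i\in T}v_iI_i^T\le2\int_0^1\sum_{i\in T}\sigma_i^2E\operatorname{Var}(\nu_i\mid X^s_T)\,ds .$$

For $s\le\beta$, bound the last integrand by $\sum_{i\in T}\sigma_i^2E\nu_i^2$. For $s>\beta$, use (4.1). Summing over the classes gives (5.2). □

## 6. Solid Sets

The first term on the right of (5.2) is a multiple of the signal energy, which may be far larger than the risk. We now remove it.

**Theorem 5.** *Suppose $D<\infty$. For every estimate $\delta$ there is a one-pass rule such that, for all $\theta\in l_2$,*

$$R(\hat\theta,\theta)\le J(p,\theta)+h(\theta)\le C\,D\;r_\delta(\theta). \tag{6.1}$$

Since $r_\delta$ is monotone in each $|\theta_i|$, the same bound holds for the maximum risk of $\hat\theta$ over $\Theta(\theta)$. On a solid set, the supremum of $r_\delta$ is the maximum risk of $\delta$. This gives

**Corollary.** *If the noise levels are nondecreasing, then for every solid $\Theta$,*

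$$R_N^*(\Theta)\le R_1^*(\Theta)\le C\,R_N^*(\Theta).$$

**Proof of Theorem 5.** Fix a prior as in Section 4. For $0<t\le1$, let $B(t)$ be the infimum over rules of the Bayes cost when the standardized mean is $t\mu$. The rule $p=0$ shows that $B(t)\le\sum\sigma_i^2E\mu_i^2<\infty$. We shall prove

$$B(t)\le\tfrac12B(t/\sqrt2)+CD\,\bar r. \tag{6.2}$$

Iteration then gives $B(1)\le2CD\bar r$, and (6.1) follows from Lemma 3, (2.2) and (3.2).

Replacing $\mu$ by $t\mu$ does not increase $\bar r$ or $\bar h$, so it is enough to treat $t=1$. We run an arbitrary rule on half of the data, and use its thresholds to shrink the signal in the other half. Proposition 4 is then applied to the shrunken signal.

Let $\xi,\xi'$ be independent standard Gaussian vectors, independent of everything else. Put

$$u=\mu/\sqrt2,\qquad x^{\pm}=(x\pm\xi)/\sqrt2=u+z^\pm .$$

The noises $z^+$ and $z^-$ are independent standard Gaussian vectors. Apply any rule $p$ to $x^+$, obtaining thresholds $\lambda_i$. Define

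$$c_i=\min\Big(1,\frac{\lambda_i}{1+|x_i^+|}\Big),\qquad \nu_i=c_iu_i,\qquad X_i^1=c_ix_i^-+\sqrt{1-c_i^2}\;\xi_i' .$$

The vector $\nu$ is subordinate. Given $(\mu,x^+)$, the vector $z'=X^1-\nu$ is standard Gaussian. Hence $z'$ is independent of $(\mu,\nu)$, and Proposition 4 applies. Let $q$ be the rule it provides, with thresholds $\lambda_i'$, and set

$$p_i^*=\max(p_i/4,\;q_i).$$

This depends only on the coordinates of $x,\xi,\xi'$ which precede $i$.

Let $\mathcal G_i$ be generated by $\mu$ and all noise variables with index less than $i$. Then $\lambda_i$ and $\lambda_i'$ are $\mathcal G_i$-measurable, and $z_i^+$ is independent of $\mathcal G_i$. We compare $|\nu_i|$ with $\min(|u_i|,\lambda_i)$ in both directions.

First, $|u_i|/(1+|x_i^+|)\le\max(1,|z_i^+|)$. Thus $|\nu_i|\le\max(1,|z_i^+|)\min(|u_i|,\lambda_i)$, and

$$E[\nu_i^2\mid\mathcal G_i]\le2\min(u_i^2,\lambda_i^2). \tag{6.3}$$

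Second, suppose $|u_i|\ge1$. With conditional probability at least $P(0\le z\le2)>4/9$ we have $|x_i^+|\le|u_i|$. On that event $|\nu_i|\ge\frac12\min(|u_i|,\lambda_i)$. So, whatever the value of $u_i$,

$$\min(u_i^2,\lambda_i^2,\lambda_i'^2)\le9E[\min(\nu_i^2,\lambda_i'^2)\mid\mathcal G_i]+\min(u_i^2,1). \tag{6.4}$$

The squared threshold belonging to $p_i^*$ is at most $\min(\lambda_i^2,\lambda_i'^2)+3$. Since $\mu_i^2=2u_i^2$, (6.4) gives

$$E\varphi(\mu_i,p_i^*)\le18\,E\varphi(\nu_i,q_i)+\tfrac14Ep_i+5E\min(\mu_i^2,1).$$

Multiply by $\sigma_i^2$ and sum. Apply (5.2) and (6.3) with $\beta=1/1152$, for which $18\cdot16\cdot2\beta=1/2$. Using also (2.2), we obtain

$$\sum_i\sigma_i^2E\varphi(\mu_i,p_i^*)\le\frac12\sum_i\sigma_i^2E\varphi(u_i,p_i)+CD\,\bar r .$$

Some fixed value of $(\xi,\xi')$ does at least as well as the average, and with that value $p^*$ is a rule. Taking the infimum over $p$ proves (6.2). □

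**Remarks.**

1. In finite dimensions the statistician may sort the coordinates by noise level. After sorting, the Corollary applies to any noise levels, with a constant independent of the dimension.

2. A loss $\sum a_i^2(\delta_i-\theta_i)^2$ with $a_i>0$ reduces to squared error by rescaling, which preserves solidity. The relevant sequence is then $a_i\sigma_i$.

## 7. The Difficulty of a Solid Set

For a finitely supported prior $\pi$ on $\Theta$, define

$$p_i^\pi=E\big[\min(\theta_i^2/\sigma_i^2,\,1)\mid y_1,\dots,y_{i-1}\big],$$

$$L(\pi)=E\sum_i\min\Big(\theta_i^2,\;\sigma_i^2\big(1+2\log(1/p_i^\pi)\big)\Big). \tag{7.1}$$

Let $L^*=\sup_\pi L(\pi)$. If $\pi$ is a point mass at $\theta$, then $L(\pi)=h(\theta)$. So point masses give the hardest rectangular subproblem, and $H\le L^*$.

**Theorem 6.** *If the noise levels are nondecreasing, then for every solid $\Theta$,*

$$L^*/C\le R_N^*(\Theta)\le4L^*.$$

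**Proof.** The rule $p^\pi$ has Bayes cost at most $L(\pi)+E_\pi h$. Apply Lemma 3 with $g=L^*+H$ on $\Theta$ and $g=\infty$ elsewhere. With (3.2), this gives

$$R_N^*\le R_1^*\le L^*+3H\le4L^*. \tag{7.2}$$

For the converse let $p$ be any rule. Where $p_i^\pi=0$ we have $\mu_i=0$ almost surely. Elsewhere the inequality $2\log t\le t$ gives

$$\min\big(\mu_i^2,\,1+2\log(1/p_i^\pi)\big)\le\min(\mu_i^2,\lambda_i^2)+(1+p_i/p_i^\pi)\min(\mu_i^2,1).$$

Given the past, the last term has expectation $p_i^\pi+p_i$. Therefore

$$L(\pi)\le E_\pi\big[J(p,\theta)+h(\theta)\big]. \tag{7.3}$$

Now take the rule supplied by Theorem 5 for a nearly minimax $\delta$. □

The lower bound can be used with any finitely supported prior, including one whose Bayes risk is tiny. It requires only the one-step predictions $p_i^\pi$. Note also that (7.2) and (7.3) hold for noise levels in any order.

## 8. Decreasing Noise Levels

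The factor $D$ in Theorem 5 cannot be improved in order, even by allowing arbitrary causal estimates.

**Theorem 7.** *For every integer $D\ge1$ there are a finite sequence of noise levels with this value of $D$, and a convex orthosymmetric polytope $\Theta$, on which every causal estimate has maximum risk at least $(D/10)\,R_N^*(\Theta)$.*

**Proof.** Take a rooted tree of depth $D$ in which each internal node has $km$ children, arranged in $k$ groups of size $m$. We choose $m$ first and then $k\ge4$. The coordinates are the nodes other than the root, listed by increasing depth. At depth $j$ put $\sigma_v^2=k^{-j}$. The longest halving subsequence then has length $D$.

Call $f$ a *flow* if $f(\text{root})=1$ and, for every internal node $v$, its children $u$ satisfy

$$0\le f(u)\le f(v),\qquad\sum_uf(u)\le k\,f(v).$$

Let $\Theta$ consist of those $\theta$ for which some flow satisfies $|\theta_v|\le D\sigma_vf(v)$ for all $v$. This is a convex orthosymmetric polytope.

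The mass $\sigma_v^2f(v)$ of a node is at least the total mass of its children. Hence

$$\sum_{v\in V}\sigma_v^2f(v)\le1 \tag{8.1}$$

whenever no member of $V$ descends from another.

*Causal estimates.* Declare the root active. Below each active node, make one child in each group active, uniformly and independently. Put $\theta_v=D\sigma_v$ at active nodes and $\theta_v=0$ elsewhere. This defines a prior on $\Theta$.

Consider one spike of height $D$, placed uniformly among $m$ coordinates with unit noise. Its Bayes risk is $D^2(1-EU)$, where $U$ is the posterior probability of the true position. The likelihood ratios of the false positions are independent and identically distributed with mean 1, so $U\to0$ in probability as $m\to\infty$. Fix $m$ so that this Bayes risk is at least $D^2/2$.

At depth $j$ a causal estimate sees nothing deeper. Tell it which nodes are active at smaller depths. It still faces $k^j$ independent spike problems, each with noise variance $k^{-j}$. Summing over depths, its Bayes risk is at least $D^3/2$.

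*Unrestricted estimates.* With sums taken over the proper descendants $u$ of $v$, let

$$e(v)=\sigma_v^{-2}\sum_u\theta_u^2,\qquad\hat e(v)=\sigma_v^{-2}\sum_u(y_u^2-\sigma_u^2).$$

Each deeper level contributes at most $D^2f(v)^2$ to $e(v)$, so

$$e(v)\le D^3f(v)^2. \tag{8.2}$$

The estimate $\hat e(v)$ is unbiased and independent of $y_v$. Its variance is at most $(2+4D^2)\sum_{l=1}^D(m/k)^l$, which tends to 0 as $k\to\infty$.

Estimate $\theta_v$ by $y_v$ if $\hat e(v)>2D$, and by 0 otherwise. The total $\sum_v\sigma_v^2=\sum_{j=1}^Dm^j$ does not depend on $k$. By Chebyshev's inequality, uniformly on $\Theta$ as $k\to\infty$, the risk is at most

$$\sum_{e(v)\ge D}\sigma_v^2+\sum_{e(v)\le3D}\theta_v^2+o(1).$$

In the first sum, (8.2) gives $1\le Df(v)$. Applying (8.1) at each depth bounds that sum by $D^2$.

For the second sum, let $V$ be the set of coordinates with $e(v)\le3D$ which descend from no other such coordinate. For $v\in V$,

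$$e(v)\le\min\big(3D,\,D^3f(v)^2\big)\le2D^2f(v).$$

So the second sum is at most

$$\sum_{v\in V}\big(\theta_v^2+\sigma_v^2e(v)\big)\le3D^2\sum_{v\in V}\sigma_v^2f(v)\le3D^2 .$$

For large $k$ we conclude that $R_N^*\le5D^2$, against $D^3/2$ for causal estimates. □

**Remark.** An estimate which treats coordinates separately is causal in every order, so it loses a factor $D/10$ on this polytope however the coordinates are listed. If they are listed from the leaves up, the noise is nondecreasing, and a one-pass rule loses only a constant. Thus the thresholds in Theorem 5 must be allowed to depend on the past.

## 9. When Rectangles Are Negligible

Donoho and Johnstone (1994b) found soft thresholding to be asymptotically minimax on sparse $l_p$-balls. With thresholds that depend on the past, the shape of the set plays no role.

**Theorem 8.** *Let the noise levels, in any order, be bounded by $\sigma_{\max}$. For every estimate $\delta$ and every $\varepsilon\in(0,1)$ there is a one-pass rule such that, for all $\theta\in l_2$,*

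$$R(\hat\theta,\theta)\le J(p,\theta)+h(\theta)\le(1+\varepsilon)\,r_\delta(\theta)+\frac{C\sigma_{\max}^2}{\varepsilon^2}\Big(1+\sum_i\min(\mu_i^2,1)\Big). \tag{9.1}$$

**Corollary.** *Take any sequence of problems, each with a solid parameter set, equal noise levels, and $0<R_N^*<\infty$. If $H/R_N^*\to0$, then $R_1^*/R_N^*\to1$ and $L^*/R_N^*\to1$.*

Indeed, let $\sigma$ be the common noise level. If $H<\sigma^2$, the zero estimate has maximum risk $H$. So eventually $H\ge\sigma^2$, and the last term of (9.1) is at most $CH/\varepsilon^2$ on $\Theta$. This gives the first limit. The second follows from (7.2), (7.3) and (9.1).

To prove the theorem we construct, for a given prior, a rule with a special property: the signal, clipped at the rule's own thresholds, is almost invisible in fresh noise.

**Proposition 9.** *Let $0<\varepsilon\le1/2$, $\alpha=1-\varepsilon$, and $\kappa=1+E\sum\min(\mu_i^2,1)$. There is a rule $p$ with the following property. Put $b_i=\min(|\mu_i|,\lambda_i)$ when this is at least 1, and $b_i=0$ otherwise. Let $\nu=\alpha^3b$, and let $z'$ be standard Gaussian noise independent of $(\mu,z)$. Then*

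$$\sum_iEp_i\le\frac{5\kappa}{\varepsilon},\qquad E\big\|E[\nu\mid\nu+z']\big\|^2\le\frac{6\kappa}{\varepsilon^2}. \tag{9.2}$$

**Proof.** Let $A=\{i:|\mu_i|\ge1\}$ and $K=|A|$, so that $1+EK\le\kappa$. Write $P(S)$ for the probability that $A=S$. Starting from $Z_0=1$, define in turn

$$p_i=\frac1{Z_{i-1}}\sum_{S\ni i}P(S)\prod_{j\in S,\,j<i}\Lambda_j,\qquad
\Lambda_i=\frac{\sqrt\varepsilon}{2}\exp\Big(\frac\alpha2\min(x_i^2,\lambda_i^2)\Big),$$

$$Z_i=\sum_SP(S)\prod_{j\in S,\,j\le i}\Lambda_j .$$

Then $Z_i/Z_{i-1}=1+p_i(\Lambda_i-1)$.

Condition on $\mu$ and the past. If $\mu_i=0$, the mean of $\Lambda_i$ is at most $1/2$. In all cases $p_i\Lambda_i\le1/2$. By Lemma 1, the conditional mean of $p_i\Lambda_i$ is at most $\frac12p_i+\frac12\min(\mu_i^2,1)$. Using $\log(1+t)\le t$ and summing,

$$2E\log Z_n+\sum_iEp_i\le\kappa. \tag{9.3}$$

Next we bound $Z_n$ from below. We use the inequality

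$$(s+t)^2\le s^2/\alpha+t^2/\varepsilon. \tag{9.4}$$

The vector $b$ vanishes off $A$, and $b_i\le\min(|x_i|,\lambda_i)+|z_i|$. So (9.4) gives $\alpha^2b_i^2\le\alpha\min(x_i^2,\lambda_i^2)+z_i^2/\varepsilon$. Let $P_k$ be the law of $A$ given $K=k$, and let $\omega_k$ be the probability that $K=k$. Keeping only sets of size $K$ in $Z_n$, we get

$$Z_n\ge\omega_K\Big(\frac{\sqrt\varepsilon}2\Big)^Ke^{-\|z_A\|^2/(2\varepsilon)}\,W,\qquad W=\sum_SP_K(S)\,e^{\alpha^2\|b_S\|^2/2}\ge1 .$$

Comparison with the weights $2^{-k-1}$ gives $E\log(1/\omega_K)\le\kappa\log2$. Also $E\|z_A\|^2=EK$. Hence (9.3) yields

$$2E\log W+\sum_iEp_i\le\kappa\Big(1+2\log2+\log\frac4\varepsilon+\frac1\varepsilon\Big)\le\frac{5\kappa}\varepsilon. \tag{9.5}$$

Since $W\ge1$, this proves the first part of (9.2).

Put $a=\alpha^2b$ and $X=a+z'$. Let $(\tilde a,\tilde A)$ be a conditionally independent copy of $(a,A)$ given $K$, and let $\tilde E$ integrate over this copy. Given $K$, the density of $X$ with respect to pure noise is

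$$G(X)=\tilde E\exp\big(\langle\tilde a,X\rangle-\|\tilde a\|^2/2\big).$$

Off $A$ the coordinates of $X$ are pure noise, and Jensen's inequality lets us integrate them inside the logarithm. On $A$, the term $\tilde a_iX_i-\tilde a_i^2/2$ vanishes unless $i\in\tilde A$, and is always at most $X_i^2/2$. By (9.4), $X_i^2\le\alpha^2b_i^2+z_i'^2/\varepsilon$. Therefore

$$2E\log G(X)\le2E\log\tilde E\exp\Big(\frac12\sum_{i\in A\cap\tilde A}X_i^2\Big)\le2E\log W+\frac\kappa\varepsilon\le\frac{6\kappa}\varepsilon .$$

On the other hand $I(a;X\mid K)=\frac12E\|a\|^2-E\log G(X)$. So (5.1) says

$$2E\log G(X)=\int_0^1E\big\|E[a\mid K,\sqrt s\,a+z']\big\|^2\,ds .$$

This integrand is nonnegative and nondecreasing, and $1-\alpha^2\ge\varepsilon$. Its value at $s=\alpha^2$ is thus at most $6\kappa/\varepsilon^2$. Dropping the conditioning on $K$ can only decrease that value. Since $\nu=\alpha a$, the second part of (9.2) follows. □

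**Proof of Theorem 8.** The vector $\nu$ of Proposition 9 is subordinate. By (4.1) with $s=1$, and by (9.2),

$$\alpha^6\sum_i\sigma_i^2Eb_i^2\le\bar r+6\sigma_{\max}^2\kappa/\varepsilon^2 .$$

Also $\varphi(\mu_i,p_i)\le b_i^2+\min(\mu_i^2,1)+p_i$. So the Bayes cost of $p$ is at most $\alpha^{-6}\bar r+C\sigma_{\max}^2\kappa/\varepsilon^2$. Replace $\varepsilon$ by a small absolute multiple of itself, and apply Lemma 3 and (3.2). □

**Remark.** The remainder in (9.1) charges every coordinate at the largest noise level. We do not know whether the Corollary holds for arbitrary nondecreasing noise levels. In that generality we have proved only the constant factor of Theorem 5.

## 10. Absolute Error

DLM also treat the loss $\sum|\delta_i-\theta_i|$, for convex orthosymmetric sets. Proposition 9 does not mention the loss, and it gives a result without convexity. In this section risks, including $r_\delta$, refer to $l_1$-loss. All noise levels equal $\sigma$, and $h_1(\theta)=\sum\min(|\theta_i|,\sigma)$.

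**Theorem 10.** *With equal noise levels and $l_1$-loss, for every estimate $\delta$ and every $\varepsilon\in(0,1)$ there is a one-pass rule such that, for all $\theta$,*

$$E\|\hat\theta-\theta\|_1\le(1+\varepsilon)\,r_\delta(\theta)+C\varepsilon^{-2}\big(\sigma+h_1(\theta)\big).$$

**Proof.** Soft thresholding is nondecreasing and 1-Lipschitz. So its absolute error in unit noise is at most $|\mu|+(|z|-\lambda)_+$. The error is also at most $\lambda+|z|$. Since $E(|z|-\lambda)_+\le p$, the risk is at most $\varphi_1(\mu,p)+\min(|\mu|,1)$, where

$$\varphi_1(\mu,p)=\min(|\mu|,\lambda)+p .$$

The Appendix shows that Lemma 3 holds for the cost $\sigma\sum E\varphi_1(\mu_i,p_i)$, with $h_1$ in place of $h$. So we may work with a prior.

Take $p$ and $\nu$ from Proposition 9, and put $m_i=E[\nu_i\mid\nu+z']$. Each $\nu_i$ is either 0 or at least $1/8$. If the posterior probability of $\nu_i\ne0$ is at most $1/2$, then 0 is a posterior median, and the least posterior loss is $m_i$. Otherwise $m_i\ge1/16$. In both cases the least posterior loss is at least $m_i-16m_i^2$. Applying $\delta$ to $\sigma(\nu+z')$ therefore gives

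$$\sigma\alpha^3\sum_iEb_i\le\bar r+96\,\sigma\kappa/\varepsilon^2 .$$

Finally $\varphi_1(\mu_i,p_i)\le b_i+\min(|\mu_i|,1)+p_i$ and $\sigma\kappa\le\sigma+Eh_1$. We conclude as in Theorem 8. □

Independent two-point priors give $h_1\le4r_\delta$. If $\sup_\Theta h_1<\sigma$, the zero estimate has risk $h_1$. So for equal noise and $l_1$-loss, one-pass rules are again within an absolute constant of minimax on every solid set.

## 11. Appendix

**Proof of Lemma 3.** Let $\psi(\mu,\cdot)$ be the largest convex minorant on $[0,1]$ of the continuous function $\varphi(\mu,\cdot)$. It is continuous and nonnegative. Its value at $p$ is the infimum of $E\varphi(\mu,U)$ over random variables $U$ in $[0,1]$ with mean $p$.

Write $\lambda(p)$ for the threshold belonging to $p$. If $p>0$, then

$$\lambda(p)^2\le\lambda(U)^2+U/p .$$

The function $t\mapsto\min(\mu^2,t)$ is subadditive and concave, and $E(U/p)=1$. It follows that

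$$\psi\le\varphi\le\psi+\min(\mu^2,1). \tag{11.1}$$

This is trivial at $p=0$. For $\varphi_1$ we use $\lambda(p)\le\lambda(U)+\sqrt{U/p}$ instead, and obtain (11.1) with $\min(|\mu|,1)$. The rest of the proof is the same for both costs.

Regard $p_i$ as an element of $L_2$ of standard Gaussian measure on $\mathbf R^{i-1}$. In the product of the weak topologies, the rules form a compact convex set. Define

$$\Psi_n(p,\theta)=\sum_{i\le n}\sigma_i^2E_\theta\,\psi(\mu_i,p_i).$$

This is convex in $p$. It is norm continuous in $(p_1,\dots,p_n)$, by bounded convergence and the absolute continuity of finite-dimensional Gaussian shifts. Hence it is weakly lower semicontinuous.

Let $F$ be a finite subset of $\{g<\infty\}$. The minimax theorem of Fan (1953) applies to a payoff which is convex and lower semicontinuous on a compact convex set, and affine in the other argument. It gives

$$\min_p\max_{\theta\in F}\big[\Psi_n(p,\theta)-g(\theta)\big]=\sup_{\pi\text{ on }F}\;\min_pE_\pi\big[\Psi_n(p,\theta)-g(\theta)\big]\le0,$$

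where the inequality follows from $\Psi_n\le J_n$ and the hypothesis.

Since $\Psi_n$ increases with $n$, the closed sets $\{p:\Psi_n(p,\theta)\le g(\theta)\}$ have the finite intersection property. Choose Borel versions of a point in their intersection. Letting $n\to\infty$ and using (11.1) gives $J(p,\theta)\le g(\theta)+h(\theta)$. □
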